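# The Minimax Dynamic Regret of Experience Selection for Policy Gradient with Unbounded Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of an off-policy policy gradient estimate depends on how trajectories are drawn from the replay buffer. Mohamad and Montana bounded the dynamic regret of a learned sampling distribution against the best distribution at every step. Their bound, like later bounds for online variance reduction, scales with the largest possible weighted gradient, which can be exponential in the horizon. We remove this dependence and determine the minimax regret. Suppose that the buffer holds $n$ trajectories, that $b$ are evaluated and $m$ overwritten per step, and that an update changes each log importance weight by at most $\delta$ and each normalised gradient norm by at most $\varepsilon$. Under a moment bound on the *mean* weight only, the minimax long-run regret per step is of order
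$$e^{n\delta/b}-1+\min\Big\{1,\sqrt{n\varepsilon/b}+m/b\Big\}.$$
This holds up to absolute constants until the rate comes within logarithmic factors of the trivial bound $O(n)$. For $n\delta/b\le 1/8$ our upper bound needs no assumption on the size of the weights. No lower bound on the policy and no Polyak–Łojasiewicz inequality is used.

## I. Introduction

Off-policy policy gradient methods save interaction with the environment by replaying old trajectories. Each replayed gradient carries an importance weight, which is a product of $H$ likelihood ratios. A few trajectories can therefore dominate the variance, and the sampler should favour them. However, it learns a weight only when it evaluates the trajectory. Meanwhile the policy moves and the buffer is overwritten.

Mohamad and Montana [1] posed this as an online learning problem with a time-varying competitor and proposed adaptive experience selection (AES). With exploration rate $\kappa\le1$ and restart period $M<\sqrt n$, their Theorem 1 bounds the dynamic regret over $T$ steps by
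$$O\Big(\frac{\kappa nT}{M}\Big)+O\Big(\frac{T}{M\sqrt{\kappa M}}\Big)+O\Big(\frac{nT}{\kappa M}\Big)+O\Big(\frac{T}{\sqrt{nM}}\Big).\tag{1}$$
They assume, among other things, a Polyak–Łojasiewicz (PL) inequality and a lower bound $\beta$ on action probabilities. The third term is of order at least $\sqrt n\,T$, and its constant contains $\beta^{-2H}$. The later dynamic regret bounds for finite sums [3], [4] also rest on a uniform bound on the summands, so in reinforcement learning they inherit the exponential factor.

In this paper we use the fact that importance weights drift multiplicatively. The governing quantity is $\rho=n\delta/b$, the possible change of a log weight during one pass over the buffer. For $\rho\le1/8$ we replace the largest weight by the mean weight, and the factor $\sqrt n$ by a factor that vanishes with the drift and the overwriting rate (Theorem 1). For larger $\rho$ we obtain regret $O(e^\rho)$ at every step (Theorem 2). Our main result shows that both rates are optimal (Theorem 3). In particular, nothing is lost in the exponent and no power of $\rho$ is lost in front of it.

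## II. Background

### A. Markov decision processes

A policy $\pi_\theta$ run for $H$ steps in a Markov decision process (MDP) produces a trajectory $\tau$ with likelihood $p(\tau\mid\pi_\theta)$ and $\gamma$-discounted return $R(\tau)$. The gradient of the expected return is the expectation of
$$g(\tau\mid\theta)=R(\tau)\,\nabla\log p(\tau\mid\pi_\theta).$$

### B. Policy gradient and experience replay

The buffer has $n$ slots. At step $t$, slot $i$ holds a trajectory $\tau_i$ with gradient $g_t(i)=g(\tau_i\mid\theta_t)$. Its importance weight $\omega_t(i)>0$ is the ratio of its likelihood under $\pi_{\theta_t}$ to its likelihood under the policy that generated it. Given independent draws $I_1,\dots,I_b$ from a positive distribution $p$, the estimate
$$\hat\nabla_t=\frac1b\sum_{j=1}^b\frac{\omega_t(I_j)\,g_t(I_j)}{n\,p(I_j)}\tag{2}$$
is unbiased for the full-buffer gradient. Up to a term that does not depend on $p$, its total variance is $f_t(p)/(bn^2)$, where
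$$f_t(p)=\sum_{i=1}^n\frac{\|\omega_t(i)g_t(i)\|^2}{p(i)}.$$

## III. Methodology

### A. Problem formulation

At step $t$ the environment fixes the weights and gradients as a possibly random function of the past. The sampler chooses a positive distribution $p_t$ from its earlier observations. It then observes $\omega_t(i)$ and $\|g_t(i)\|$ on the evaluated set $\Psi_t$. Finally the policy is updated, some slots are overwritten, and the sampler is told which ones. The update and overwriting rules belong to the environment and may be adaptive. As in [1], the dynamic regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T r_t,\qquad r_t=\frac{f_t(p_t)-\inf_p f_t(p)}{n^2}\ge0 .$$

With *plain batches*, $\Psi_t=\{I_1,\dots,I_b\}$. With *filled batches*, we keep drawing from $p_t$ until $b$ distinct slots have appeared, and these form $\Psi_t$. Both versions use the estimate (2) and cost at most $b$ gradient evaluations. They coincide for $b=1$.

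We take $4b\le n$ throughout and make three assumptions.

**Assumption 1 (Bounded unweighted gradients).** $\|g_t(i)\|\le\Gamma$. We write $y_t(i)=\|g_t(i)\|/\Gamma$.

**Assumption 2 (Bounded drift).** If slot $i$ is not overwritten between steps $t$ and $t+1$, then
$$|\log\omega_{t+1}(i)-\log\omega_t(i)|\le\delta\le1,\qquad |y_{t+1}(i)-y_t(i)|\le\varepsilon .$$

**Assumption 3 (On-policy insertion).** At most $m\in\{0,\dots,n\}$ slots are overwritten per step. Every trajectory has weight $1$ at its first step in the buffer. In particular, $\omega_1\equiv1$.

In [1], scores are bounded by $L$, rewards are bounded by $\zeta$, and $g$ is $K$-Lipschitz in $\theta$. For updates of length at most $D$, this gives
$$\Gamma=\frac{HL\zeta(1-\gamma^H)}{1-\gamma},\qquad\delta=HLD,\qquad\varepsilon=\frac{KD}{\Gamma}.\tag{3}$$

Put
$$\rho=\frac{n\delta}{b},\qquad\eta=\frac{n\varepsilon}{b},\qquad\mu=\frac mb .$$
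We write $\langle\cdot\rangle$ for the average over slots, $\bar\omega_t=\langle\omega_t\rangle$ and $z_t=\omega_ty_t$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Lemma 1.** We have $\inf_pf_t(p)=n^2\Gamma^2\langle z_t\rangle^2$. If $p_t\propto U$ for a positive vector $U\ge z_t$, then
$$r_t\le\Gamma^2\langle z_t\rangle\langle U-z_t\rangle .$$

*Proof.* The first claim is the Cauchy–Schwarz inequality. For the second, $f_t(p_t)/(n\Gamma)^2=\langle U\rangle\langle z_t^2/U\rangle\le\langle U\rangle\langle z_t\rangle$. ∎

### B. Experience selection with slow drift

Lemma 1 suggests sampling in proportion to upper bounds, an idea used in [5], [6]. We keep separate bounds for the weight and the gradient norm, because the first drifts multiplicatively and the second additively.

> **Algorithm 1** (parameter $\kappa\in(0,1]$). Start with $u\equiv v\equiv1$. At step $t$:
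> 1. Sample with $p_t(i)\propto u(i)v(i)$.
> 2. For $i\in\Psi_t$, set $u(i)\leftarrow\omega_t(i)$ and $v(i)\leftarrow\min\{1,y_t(i)+\kappa\}$.
> 3. For all $i$, set $u(i)\leftarrow e^\delta u(i)$ and $v(i)\leftarrow\min\{1,v(i)+\varepsilon\}$.
> 4. For each overwritten slot, set $u(i)\leftarrow1$ and $v(i)\leftarrow1$.

Let $u_t,v_t$ be the values used in line 1, and let $w_t=\langle\max\{1,\omega_t\}\rangle\le1+\bar\omega_t$.

**Theorem 1.** Let Assumptions 1–3 hold with $\rho\le1/8$, and let $\kappa\in(0,1]$ satisfy $\kappa\ge\min\{1,\,8\rho+3\sqrt\eta+4\mu\}$. With plain or filled batches, Algorithm 1 satisfies, for every $T$,
$$\mathrm{Reg}(T)\le\Gamma^2\Big(2\kappa\sum_{t=1}^T\mathbb E\,w_t^2+\frac{4n}{b}\Big).$$

*Proof.* See Appendix A.

The mean weight is the natural scale, since the competitor itself pays $\Gamma^2\bar\omega_t^2$ when $y_t\equiv1$. The largest weight can be almost $n$ times the mean.

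For gradient ascent, the drift can be controlled without clipping the sampled gradients. Indeed, (2) gives $\|\hat\nabla_t\|\le\Gamma\langle u_tv_t\rangle$, and this quantity is known before the batch is drawn. Any learning rate $\alpha_t\le D/(\Gamma\langle u_tv_t\rangle)$ therefore gives updates of length at most $D$. The same observation allows a direct comparison with (1).

**Corollary 1.** In the setting of (3), suppose that $\omega_t(i)\le\beta^{-H}$ as in [1], and put $G=\Gamma\beta^{-H}$. Run gradient ascent with constant learning rate $\alpha>0$ and $m=1$. Then there is a sampler with plain batches for which
$$\mathrm{Reg}(T)\le2G^2T\min\Big\{1,\ \frac{8n\alpha HLG}{b}+3\sqrt{\frac{n\alpha KG}{b\Gamma}}+\frac4b\Big\}+\frac{4\Gamma^2n}{b}.$$

*Proof.* If the minimum equals $1$, use uniform sampling, for which $r_t\le G^2$. Otherwise, run Algorithm 1 with $u$ capped at $\beta^{-H}$ in line 3. The cap preserves (4) and (5) below, so Theorem 1 still holds. Now $\|\hat\nabla_t\|\le G$, so we may take $D=\alpha G$. Finally, $\Gamma w_t\le G$. ∎

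The bound (1) is of order at least $G^2\sqrt n\,T$ and also requires the PL inequality.

### C. Experience selection with fast drift

When $\rho$ is large, a weight can grow by a large factor between two evaluations. We add a bonus that pushes the sampler towards a regular sweep of the buffer. Let $\nu_t(i)\ge1$ be the number of steps since *slot* $i$ was last evaluated. Overwriting does not reset this clock.

> **Algorithm 2** (parameter $\Omega\ge1$). Maintain $u_t$ as in Algorithm 1, and draw filled batches with
> $$p_t(i)\propto U_t(i)=u_t(i)+\rho\,\Omega\,e^{\delta\nu_t(i)} .$$
> To initialise, let $\ell=\lceil n/b+4/\delta\rceil$. Start at step $1-\ell$ with $u\equiv1$ and $\nu(i)=\lceil i/b\rceil$, and simulate steps $1-\ell,\dots,0$ with all weights equal to $1$.

The simulated steps need no gradient evaluations.

**Assumption 4 (Moment bound on the mean weight).** $\mathbb E\,\bar\omega_t^3\le\Omega^3$ for all $t$.

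**Theorem 2.** Let Assumptions 1–4 hold with $\rho\ge1/8$. For any $\varepsilon$ and $m$, and every $t\ge1$, Algorithm 2 satisfies
$$\mathbb E\,r_t\le C\,\Gamma^2\Omega^2e^\rho .$$

*Proof.* See Appendix B.

### D. Minimax experience selection

Consider filled batches, and environments that satisfy Assumptions 1–4 with $\Omega=2$. Let $V_T$ be the infimum over samplers of the supremum over these environments of $\mathrm{Reg}(T)/(\Gamma^2T)$. The sampler may know all the parameters.

**Lemma 2.** $\liminf_TV_T\ge c\min\{1,\max\{\rho,\sqrt\eta,\mu\}\}$.

*Proof.* See Appendix C.

**Lemma 3.** There is an absolute constant $\rho_1$ such that $\liminf_TV_T\ge ce^\rho$ whenever $\rho\ge\rho_1$ and $\rho^5e^\rho\le n$.

*Proof.* See Appendix D.

The construction for Lemma 3 hides rare weights that grow at full speed. It also raises each weight to the level $\rho$ one pass after each evaluation. Only about a $1/\rho$ fraction of the slots is raised at any time, so the mean weight stays bounded. A sampler that sweeps regularly meets every slot at the raised level, from which the hidden growth then starts. A sampler that sweeps irregularly leaves longer gaps.

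**Theorem 3 (Minimax dynamic regret).** Let $\rho^5e^\rho\le n$ and
$$\Phi=e^\rho-1+\min\{1,\sqrt\eta+\mu\}.$$
Then
$$c\,\Phi\le\liminf_{T\to\infty}V_T\le\limsup_{T\to\infty}V_T\le C\,\Phi .$$

*Proof.* For $\rho\le1/8$, the upper bound follows from Theorem 1 and $\mathbb Ew_t^2\le9$, on taking the infimum over admissible $\kappa$. For $\rho>1/8$, it follows from Theorem 2 and $e^\rho\le9(e^\rho-1)$.

For $\rho<\rho_1$ we have $e^\rho-1\le C\min\{1,\rho\}$, so Lemma 2 gives the lower bound. For $\rho\ge\rho_1$ we have $\Phi\le e^\rho$, and Lemma 3 applies. ∎

Outside this range, adaptive sampling gains little in the worst case. Uniform sampling has $r_t\le n\Gamma^2\bar\omega_t^2$, so $V_T\le4n$. If $\rho^5e^\rho>n$, we may apply Theorem 3 with the smaller drift for which equality holds, and obtain $\liminf_TV_T\ge cn/\log^5n$.

## IV. Related work

**Online variance reduction.** Borsos, Krause and Levy [2] proved a static regret bound $\tilde O(n^{1/3}T^{2/3})$ under bandit feedback, and AES [1] restarts their method. El Hanchi and Stephens [3] sample according to the last observed gradient norms. They obtain dynamic regret $O(T^{1-a/3})$ when the expected step lengths are $O(t^{-a})$. Zhao et al. [4] use mirror descent and bound the dynamic regret through the total variation of the competitor. These analyses assume uniformly bounded summands. They also measure non-stationarity differently, so Theorem 3 is not a statement about their models.

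Sampling from upper bounds appears in Zhao and Zhang [5]. Stich, Raj and Jaggi [6] propagate upper and lower bounds along the iterates and find the best distribution for the current bounds. We control the error that such bounds accumulate when the sampler must refresh them itself. The use of independent blocks in Lemma 2 is standard in non-stationary learning [7].

**Experience selection in reinforcement learning.** Prioritised replay [8] refreshes priorities only on the sampled batch, and gives new experience maximal priority. Algorithm 1 treats the unknown gradient norms of new trajectories in the same way. The harm done by outdated priorities is studied in [9]. Prioritised level replay [10] uses a staleness bonus, and Ma et al. [11] adjust priorities for age using a heuristic model of policy divergence. To our knowledge, no earlier work determines the regret for multiplicatively drifting weights.

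## V. Conclusion and Discussion

We have determined the minimax dynamic regret of experience selection when only the mean importance weight is controlled. Weight drift costs $e^{n\delta/b}-1$ per step. The cost is linear in the drift while a pass over the buffer changes the weights by a bounded factor, and exponential afterwards. Overwriting costs the inverse replay ratio $m/b$, capped at a constant.

The algorithms need upper bounds on the drift, and the constants in Theorems 2 and 3 are not optimised. The lower bounds concern worst-case update rules and samplers restricted to the stated feedback. Additional structure, such as gradients that all vanish at an optimum, can permit smaller regret. We have not studied the algorithms empirically.

## References

[1] S. Mohamad and G. Montana, "Adaptive experience selection for policy gradient," arXiv:2002.06946, 2020.

[2] Z. Borsos, A. Krause and K. Y. Levy, "Online variance reduction for stochastic optimization," COLT, 2018.

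[3] A. El Hanchi and D. A. Stephens, "Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes," NeurIPS, 2020.

[4] B. Zhao, L. Wang, Z. Liu, Z. Zhang, J. Zhou, C. Chen and M. Kolar, "Adaptive client sampling in federated learning via online learning with bandit feedback," JMLR, vol. 26, 2025.

[5] P. Zhao and T. Zhang, "Stochastic optimization with importance sampling for regularized loss minimization," ICML, 2015.

[6] S. U. Stich, A. Raj and M. Jaggi, "Safe adaptive importance sampling," NIPS, 2017.

[7] O. Besbes, Y. Gur and A. Zeevi, "Non-stationary stochastic optimization," Operations Research, vol. 63, 2015.

[8] T. Schaul, J. Quan, I. Antonoglou and D. Silver, "Prioritized experience replay," ICLR, 2016.

[9] Y. Pan et al., "Understanding and mitigating the limitations of prioritized experience replay," arXiv:2007.09569.

[10] M. Jiang, E. Grefenstette and T. Rocktäschel, "Prioritized level replay," ICML, 2021.

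[11] W. Ma et al., "Freshness-aware prioritized experience replay for LLM/VLM reinforcement learning," arXiv:2604.16918, 2026.

## Appendix: Proofs

By scaling, we take $\Gamma=1$.

### A. Proof of Theorem 1

Put $\tilde y_t=\min\{1,y_t+\kappa\}$ and $\hat w_t=\langle\max\{1,u_t\}\rangle$. Call the trajectory in slot $i$ *unseen* at step $t$ if it has not been evaluated before $t$. Let $a_t(i)$ be the number of steps since its last evaluation before $t$ or, if it is unseen, since its first step in the buffer.

By induction, for every slot,
$$\omega_t\le u_t\le e^{2\delta a_t}\omega_t,\qquad\kappa\le\tilde y_t\le v_t\le1 .\tag{4}$$
An evaluation can only lower $u$, and an overwrite sets $u$ and $\omega$ to $1$. Hence
$$w_{t+1}\le e^\delta w_t,\qquad\hat w_{t+1}\le e^\delta\hat w_t,\qquad u_{t+1}(i)\le e^\delta u_t(i),\tag{5}$$
where the last inequality is for slots that are not overwritten.

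For a seen trajectory, $v_t\le\tilde y_t+2\varepsilon a_t\le\tilde y_te^{2\varepsilon a_t/\kappa}$. Put $d_t=u_tv_t-\omega_t\tilde y_t\ge0$ and $\lambda=2\delta+2\varepsilon/\kappa$. Then
$$\frac{d_t}{u_tv_t}\le1-e^{-\lambda a_t}+e^{-\lambda a_t}\mathbf 1\{\text{unseen}\}.\tag{6}$$
Define
$$X=\mathbb E\sum_{t\le T}w_t\langle d_t\rangle,\qquad Q=\mathbb E\sum_{t\le T}w_t\hat w_t,\qquad S=\mathbb E\sum_{t\le T}w_t^2 .$$
All three are finite by (5).

*Step 1: charge the error to evaluations.* Given the past and the current state of the buffer, slot $i$ lies in $\Psi_t$ with probability at least
$$1-(1-p_t(i))^b\ge\frac{p_t(i)}{1/b+p_t(i)}.$$
Put $\psi_t(i)=w_t(\hat w_t/b+u_t(i)/n)$. Since $u_t(i)v_t(i)/n=\langle u_tv_t\rangle p_t(i)$ and $\langle u_tv_t\rangle\le\hat w_t$, the number $w_tu_t(i)v_t(i)/n$ is at most $\psi_t(i)$ times this inclusion probability. Therefore
$$X\le\mathbb E\sum_{t\le T}\sum_{i\in\Psi_t}\psi_t(i)\frac{d_t(i)}{u_t(i)v_t(i)} .\tag{7}$$

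*Step 2: spread each charge over the preceding gap.* By (5), $\psi_{t+1}(i)\le e^{\lambda}\psi_t(i)$ while the trajectory stays in the buffer. Thus, with $a=a_t(i)$,
$$\psi_t(i)(1-e^{-\lambda a})\le\lambda\sum_{j=0}^{a-1}e^{-\lambda j}\psi_t(i)\le\lambda\sum_{s=t-a+1}^{t}\psi_s(i).$$
These time intervals are disjoint for different evaluations of slot $i$. Also, $\sum_i\psi_s(i)\le(2n/b)w_s\hat w_s$. The term $1-e^{-\lambda a_t}$ in (6) therefore contributes at most $(2\lambda n/b)Q$ to (7).

The last term of (6) occurs at most once per trajectory. If the trajectory entered at step $s$, it contributes at most $\psi_s(i)\le2w_s\hat w_s/b$. There are $n$ entries at step $1$, where $w_1=\hat w_1=1$, and at most $m$ at each later step. Hence
$$X\le(4\rho+4\eta/\kappa+2\mu)Q+2n/b .$$
If $\kappa\ge8\rho+3\sqrt\eta+4\mu$, this gives
$$X\le\frac\kappa2Q+\frac{2n}b .\tag{8}$$
Otherwise $\kappa=1$, so $v_t=\tilde y_t=1$. In that case (6) holds with $\lambda=2\delta$ and without its last term. The same argument gives $X\le4\rho Q\le Q/2$, so (8) holds again.

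*Step 3: return to the true weights.* By (4), $d_t\ge\kappa(u_t-\omega_t)$. Hence $\hat w_t\le w_t+\langle d_t\rangle/\kappa$ and $Q\le S+X/\kappa$. Substituting in (8) gives $X\le\kappa S+4n/b$.

By Lemma 1, $r_t\le w_t(\langle d_t\rangle+\kappa w_t)$. Therefore $\mathrm{Reg}(T)\le X+\kappa S\le2\kappa S+4n/b$. ∎

### B. Proof of Theorem 2

Fix $t\ge1$. Put $t_0=t-\ell$ and $A=\Omega+\bar\omega_{t_0}$, and note that $\delta\ell\le\rho+5$. For $s\in[t_0,t]$, call a slot *marked at $s$* if it was evaluated during $[t_0,s)$.

*Step 1: marked slots have small total score.* Even with overwriting,
$$\omega_s(i)\le e^{\delta(s-t_0)}\max\{1,\omega_{t_0}(i)\}.$$
For a marked slot, $u_s(i)$ obeys the same bound, because it was reset to a true weight at or after $t_0$. A marked slot also has $\nu_s(i)\le s-t_0$, and at most $b$ slots share any value of $\nu_s$. Using $\rho b=n\delta$ and $\delta/(1-e^{-\delta})\le2$, we get
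$$\sum_{i\text{ marked at }s}U_s(i)\le nAe^{\delta(s-t_0)}+\rho\Omega b\sum_{j=1}^{s-t_0}e^{\delta j}\le3nAe^{\delta(s-t_0)} .\tag{9}$$

*Step 2: the available score is large.* A filled batch consists of $b$ successive selections, each proportional to $U_s$ among the slots not yet selected at that step. At least $n-b$ slots are available at each selection, and the $j$th smallest of their clocks is at least $j/b$. Their total score is therefore at least
$$\rho\Omega\sum_{j=1}^{n-b}e^{\delta j/b}\ge n\Omega(e^{\rho-\delta}-1)\ge cn\Omega e^\rho .$$
Here we used $\delta\le\min\{1,\rho/4\}$ and $\rho\ge1/8$.

Let $nY$ be the sum of $U_t(i)$ over the slots unmarked at $t$. These slots are available at every selection during $[t_0,t)$. For each of them and each $s\in[t_0,t)$,
$$U_t(i)\le e^{\delta(t-s)}(U_s(i)+1)\le9e^{\delta(t-s)}U_s(i).$$
The added $1$ accounts for overwriting, and the second inequality uses $U_s(i)\ge1/8$. So the available score at step $s$ is also at least $nYe^{-\delta(t-s)}/9$. Taking the geometric mean of the two bounds, it is at least
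$$cn\sqrt{Y\Omega e^\rho}\;e^{-\delta(t-s)/2}.\tag{10}$$

*Step 3: count repeats.* Call a selection during $[t_0,t)$ a *repeat* if it picks a slot that is marked at that step. Let $N$ be the number of repeats, and let $\Lambda$ be the sum of the conditional probabilities of a repeat over all $b\ell$ selections. At most $n$ selections are not repeats, so
$$N\ge k:=b\ell-n\ge4b/\delta\ge4 .$$
By (9), (10) and $\sum_{j\ge1}e^{-\delta j/2}\le2/\delta$, we have $\Lambda\sqrt{Y\Omega e^\rho}\le CkAe^\rho$. Together with (9) at $s=t$, this gives
$$\langle U_t\rangle\le Ce^\rho\frac{A^2}{\Omega}\Big(1+\frac{k^2}{\Lambda^2}\Big).\tag{11}$$

Condition on everything up to the start of step $t_0$, which fixes $A$. For $x\ge1$, a Bernoulli variable $\xi$ with mean $q$ satisfies $\mathbb Ex^\xi\le e^{(x-1)q}$. Applying this to the selections in turn gives $\mathbb E[x^Ne^{-(x-1)\Lambda}]\le1$. Since $N\ge k$ always,
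$$\Pr(k/\Lambda\ge x)\le(e/x)^k\le(e/x)^4\qquad(x\ge e).$$
The conditional third moment of $k/\Lambda$ is thus at most $C$.

Let $\|\cdot\|_q$ denote the $L^q$ norm of a random variable. Since $\|A\|_3\le2\Omega$, (11) gives $\|\langle U_t\rangle\|_{3/2}\le C\Omega e^\rho$. By Lemma 1 and Hölder's inequality,
$$\mathbb Er_t\le\|\bar\omega_t\|_3\,\|\langle U_t\rangle\|_{3/2}\le C\Omega^2e^\rho .\qquad∎$$

### C. Proof of Lemma 2

*Step 1: the environment.* Take $n_0=\lceil n/2\rceil$ *anchor* slots with $\omega=y=1$. The remaining slots, of which there are at least $n/3$, are *test* slots with $z\in[x/2,x]$. Put $c_0=10^{-4}$. Each mechanism below can move all test slots to any prescribed values in $\{x/2,x\}$ within $\ell$ steps. We use a mechanism only when its parameter is positive.

| Mechanism | $x$ | $\ell$ |
|---|---|---|
| Move $\omega$, with $y\equiv1$ | $c_0\min\{1,\rho\}$ | $\lceil1/\delta\rceil$ |
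| Move $y$, with $\omega\equiv1$ | $c_0\min\{1,\sqrt\eta\}$ | $\lceil x/\varepsilon\rceil$ |
| Overwrite all test slots in a fixed order, with $\omega\equiv1$ | $c_0\min\{1,\mu\}$ | $\lceil n/m\rceil$ |

In each case $x\ell\le2c_0n/b$. All weights are at most $1$, so Assumption 4 holds. The first mechanism needs a finite initial phase to lower the test weights to $x$, which does not affect the limit.

Split time into blocks of $2\ell$ steps. In each block, every test slot receives an independent uniform target in $\{x/2,x\}$. It moves there during the first $\ell$ steps, without reference to the other targets, and stays there for the last $\ell$ steps. Fix a block. Let $\mathcal R$ be its expected regret and $N$ its number of test evaluations.

*Step 2: test evaluations cost regret.* Let $P$ be the mass of $p_t$ on the test slots. Then $f_t(p_t)\ge n_0^2/(1-P)\ge n_0^2(1+P)$, whereas $\inf f_t\le n_0^2(1+3x)$. Hence $P\le4r_t+3x$.

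Suppose that $r_t\le1$, so that $f_t(p_t)\le2n^2$. Any set $F$ of fewer than $b$ slots misses at least $n/4$ anchors. Thus $f_t(p_t)\ge(n/4)^2/(1-p_t(F))$, which gives $1-p_t(F)\ge1/32$. Each selection is therefore a test slot with probability at most $32P$.

It follows that the conditional expected number of test evaluations at step $t$ is at most $128b(r_t+x)$. This bound is trivial when $r_t>1$. Summing over the block,
$$\mathbb EN\le128b(\mathcal R+2x\ell).\tag{12}$$

*Step 3: unevaluated test slots cost regret.* Consider a step in the second half of the block. Condition on the sampler's history, on the targets of earlier blocks, and on the targets of slots already evaluated in this block. The other targets remain independent and uniform. Let $\sigma_i$ be the conditional root mean square of $z_t(i)$, and $\sigma_i'\le\sigma_i$ its conditional mean. By Cauchy–Schwarz and independence, the conditional expectation of $n^2r_t$ is at least
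$$\Big(\sum_i\sigma_i\Big)^2-\sum_i\sigma_i^2-\sum_{i\ne j}\sigma_i'\sigma_j'\ \ge\ 2n_0\sum_{i\text{ test}}(\sigma_i-\sigma_i').$$
An unevaluated test slot has $\sigma_i-\sigma_i'=(\sqrt{5/8}-3/4)x\ge x/25$. Hence
$$\mathcal R\ge\frac{x\ell}{25n}\Big(\frac n3-\mathbb EN\Big).$$

If $\mathcal R<x\ell$, then (12) gives $\mathbb EN\le768c_0n\le n/6$. So in all cases $\mathcal R\ge x\ell/150$, which is $x/300$ per step. Choosing the mechanism with the largest $x$ proves the lemma. ∎

### D. Proof of Lemma 3

We take $y\equiv1$ and never overwrite. Let $\rho_1>6$ be large enough that $\rho e^{-\rho/16}\le1$ for all $\rho\ge\rho_1$. We will use
$$\sum_{j\in\mathbb Z}e^{-|\lambda j-x|}\le2(1+1/\lambda)\qquad(\lambda>0,\ x\in\mathbb R).\tag{13}$$

*Step 1: the environment.* Define the base level
$$B_t(i)=\max\Big\{1,\ \max_{s<t:\ i\in\Psi_s}\rho\,e^{-|\delta(t-s)-\rho|/16}\Big\}\in[1,\rho].$$
Including a term with $s=t$ would not change the maximum. Hence $\log B_t(i)$ changes by at most $\delta/16$ per step. By (13),
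$$\sum_iB_t(i)\le n+2b\rho(1+16/\delta)\le35n .$$

Put $h_*=\rho+4\log\rho$. Independently for each step $s\ge1$ and slot $i$, create a *spike* with probability $\delta e^{-\rho}$. Its height is $h=\min\{h_*,\rho+\xi\}$, where $\xi$ is an independent exponential variable of rate $3/2$. Put $\phi_{s,i}(t)=e^{h-|\delta(t-s)-h|}$ if the spike is created, and $\phi_{s,i}(t)=0$ otherwise. The weights are
$$\omega_t(i)=\max\Big\{B_t(i),\ \max_{s<t}B_s(i)\phi_{s,i}(t)\Big\}.$$
Since $\phi_{t,i}(t)\le1$, including $s=t$ again changes nothing. So Assumption 2 holds, and $\omega_1\equiv1$.

*Step 2: the mean weight.* We have $\mathbb Ee^h\le3e^\rho$, so (13) gives $\sum_{s<t}\mathbb E\phi_{s,i}(t)\le12$. Every term $B_s(i)\phi_{s,i}(t)/n$ is at most $\rho^5e^\rho/n\le1$. The spikes created at step $s$ are independent of $B_s$ and of everything earlier. Using $e^x\le1+2x$ on $[0,1]$ and conditioning successively,
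$$\mathbb E\exp\Big(\frac1n\sum_{s<t}\sum_iB_s(i)\phi_{s,i}(t)\Big)\le e^{2\cdot35\cdot12}.$$
Hence $\mathbb E\bar\omega_t^3\le C_0^3$ for an absolute constant $C_0\ge1$, whatever the sampler does.

*Step 3: exposed slots have a large conditional second moment.* Let $\sigma_t(i)^2$ be the conditional expectation of $\omega_t(i)^2$ given the sampler's information when it chooses $p_t$.

For a slot $i$, let $1=s_0<s_1<\dots<s_J=T$, where the interior points are its evaluation times in $\{2,\dots,T-1\}$. Call $(s_{k-1},s_k]$ its $k$th *cycle*, and put
$$x_k=\delta(s_k-s_{k-1})-\rho,\qquad x_k'=\begin{cases}\rho,&k\le2,\\ |x_{k-1}|,&k\ge3.\end{cases}$$
By the definition of the base level, $B_{s_{k-1}}(i)\ge\rho e^{-x_k'/16}$.

For $t$ in cycle $k$, put $a=\delta(t-s_{k-1})$. Call $(t,i)$ *exposed* if $a\ge\rho-4+x_k'/4$. This event is determined by the evaluations before $t$. We claim that
$$(t,i)\text{ exposed}\quad\Longrightarrow\quad\sigma_t(i)\ge c\rho e^{\rho/2}.\tag{14}$$

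Put $h'=\min\{a,h_*\}>2$. At least $1/\delta$ steps $s$ satisfy $h'-2\le\delta(t-s)\le h'$, and all of them lie in $[s_{k-1},t)$. The spike variables of slot $i$ at these steps have affected no observation before $t$, so conditionally they keep their prior law. Each yields a spike of height at least $h'$ with probability $\delta q$, where
$$q=e^{-\rho-\frac32(h'-\rho)_+}.$$
At least one does so with probability at least $1-e^{-q}\ge q/2$, and such a spike has $\phi_{s,i}(t)\ge e^{h'-2}$. With $\chi(x)=\min\{e^x,e^{x/4}\}$, it follows that
$$\sigma_t(i)\ge c\,e^{\rho/2}\,\chi(h'-\rho)\min_sB_s(i),$$
where the minimum is over these steps $s$.

If $a>h_*$, then $\chi(h'-\rho)=\rho$ and $B_s(i)\ge1$. If $a\le h_*$, then $s-s_{k-1}\le2/\delta$, so $B_s(i)\ge e^{-1/8}\rho e^{-x_k'/16}$, while $\chi(h'-\rho)\ge e^{-4}e^{x_k'/16}$. In both cases (14) follows.

*Step 4: many pairs are exposed.* The number of exposed pairs in cycle $k$ is at least
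$$\frac{(x_k+4-x_k'/4)_+}{\delta}\ge\frac{(x_k+4)_+-x_k'/4}{\delta}.$$
For each slot, $\sum_kx_k'\le2\rho+\sum_k|x_k|$. For every real $x$, we also have $(x+4)_+-|x|/4\ge1+x/2$.

Over all slots there are $N=b(T-2)+n\ge bT$ cycles, and their $x_k$ sum to $n\delta(T-1)-\rho N\ge-n\rho$. So, on every run, the number of exposed pairs is at least
$$\frac1\delta\Big(N-\frac{n\rho}{2}-\frac{n\rho}{2}\Big)\ge\frac{bT}{2\delta}=\frac{nT}{2\rho}\qquad\text{for }T\ge\frac{2n\rho}{b}.$$

*Step 5: the regret.* By Cauchy–Schwarz, Jensen's inequality and (14),
$$\frac1T\sum_{t=1}^T\frac{\mathbb Ef_t(p_t)}{n^2}\ge\frac1T\sum_{t=1}^T\mathbb E\langle\sigma_t\rangle^2\ge\Big(\frac1{nT}\mathbb E\sum_{t,i}\sigma_t(i)\Big)^2\ge ce^\rho .$$
The competitor pays $\mathbb E\bar\omega_t^2\le C_0^2$ per step. After enlarging $\rho_1$, the regret per step is therefore at least $ce^\rho$.

To meet Assumption 4 with $\Omega=2$, first lower all weights to $1/C_0$ in $\lceil\delta^{-1}\log C_0\rceil$ steps. Then run the construction with all weights divided by $C_0$. This divides the long-run regret by the absolute constant $C_0^2$. ∎

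**Remark.** The weight sequences above can occur in an MDP. Take $n$ initial states and two actions, with $\pi_\theta(1\mid i)=e^{\theta_i}$ for $\theta_i\le-\log2$. Action $1$ keeps the state, action $0$ ends the episode with no reward, and playing action $1$ for $H$ steps earns return $1$. Store the successful trajectory from state $i$ in slot $i$. Its gradient is constant and has norm $H$, and its log weight is $H$ times the change in $\theta_i$. Starting from sufficiently negative parameters, any bounded weight sequence with $\omega_1\equiv1$ that obeys Assumption 2 is produced by updates of sup norm at most $\delta/H$.
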